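# ZORN'S LEMMA ON RANDOM SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, in almost every state, each chain of a random preordered set has a lower bound. Zorn's lemma gives minimal points state by state. We ask whether they can be chosen measurably, so that the essential minimum exists. For jointly measurable preorders on Polish spaces, we show that this is undecidable in ZFC. Over the Lebesgue interval it is equivalent to the measurability of all $\mathbf\Delta^1_2$ sets, and over all complete probability spaces to that of all $\mathbf\Sigma^1_2$ sets. The obstruction already occurs for random closed subsets of the Baire space under one deterministic $F_\sigma$ order, and it disappears when the lower sections are $G_\delta$. By contrast, we prove in ZFC that least points of a jointly measurable preorder can be selected measurably wherever they exist. We give an application to solvency sets.

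*Key words.* Random sets, random preorders, essential minimum, measurable selection, Zorn's lemma.

## 1. Introduction

In a market with transaction costs, positions are compared through a solvency set which depends on the state of the world. The resulting preorder is random and incomplete, and one looks for random positions that cannot be improved. Kabanov and Lépinette [11, 12] developed essential suprema and maxima for this purpose, for preorders given by multi-utility representations. Lépinette [15] introduced the essential minimum for a wider class, which covers non-convex solvency sets. His existence theorem assumes a semicontinuous numerical description of the preorder and a boundedness condition.

The deterministic theory needs neither assumption: minimal points exist as soon as every chain has a lower bound. It is therefore natural to ask whether the essential minimum exists when this condition holds in almost every state. One cannot simply apply Zorn's lemma in $L^0$. An uncountable chain of random variables involves uncountably many exceptional null sets, so it need not give a chain in any single state. The measurable selection theorem does not apply either, because minimality is a coanalytic condition.

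Our main result (Theorem 4.1) is that this measurable form of Zorn's lemma is equivalent, on each complete probability space, to measurable selection for *all* coanalytic sets. It is consequently independent of ZFC. The main step is to encode an arbitrary coanalytic selection problem in a Borel order in which every chain, including every uncountable one, is bounded. The order can be taken $F_\sigma$ on the Baire space. This is optimal in the Borel hierarchy, since $G_\delta$ lower sections give a positive answer in ZFC (Theorem 4.3).

Being a *least* point is also a coanalytic condition, so one might expect the same obstruction. We show that there is none (Theorem 6.1). Least points, and more generally countable coinitial subsets, can be selected measurably wherever they exist.

Earlier selection results for optimal points usually pass through real-valued functions. This is so for extrema of Borel functions [2], and for continuous total preferences through measurable utilities [17, 7]. Total Borel preorders have lexicographic representations [5], but these are not available for general incomplete ones. To our knowledge, the two questions above have not been treated for general measurable preorders.

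We borrow several ideas. The order in Section 4 prefers well-founded objects to ill-founded ones, in the spirit of Friedman's comparison of ill-founded models [4]. Theorem 4.3 combines the Brézis–Browder argument [1] with Baire category. Theorem 6.1 uses Stern's method of counting Borel codes of bounded rank [19], see also [6]. Kanovei [13] applied Stern's work to the cofinality of definable chains in Borel orders.

Sections 2 and 3 contain the preliminaries and Section 4 the main results. Sections 5 and 6 deal with solvency sets and with least points.

## 2. Measurable selections of random sets

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a complete probability space, $E$ is a Polish space and $\mathcal N=\mathbb N^{\mathbb N}$. Sections of sets are denoted by subscripts. A *random set* is a map $\omega\mapsto D(\omega)\subset E$ whose graph belongs to $\mathcal F\otimes\mathcal B(E)$. Its *selections* are the measurable maps $\gamma$ with $\gamma\in D$ a.s., and they form the set $L^0(D)$.

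For a random set $D$, the set $\{D\neq\emptyset\}$ belongs to $\mathcal F$, and $D$ has a measurable selection on it [3, Theorems III.22 and III.23]. We call these facts *projection* and *selection*. Since the graph of $D$ involves only countably many events, we can write $D(\omega)=B_{\theta(\omega)}$ with $\theta:\Omega\to2^{\mathbb N}$ measurable and $B\subset 2^{\mathbb N}\times E$ Borel.

We refer to [14] for descriptive set theory. Fix a countable base $(U_n)$ of $E$ containing $E$. The next lemma is a variant of the Montgomery–Novikov theorem [14, 16.1].

**Lemma 2.1.** *Let $(S,\mathcal S)$ be a measurable space, and let $F(s)\subset E$ be non-empty closed sets with $\{s:F(s)\cap U\neq\emptyset\}\in\mathcal S$ for every open $U$. For $A\in\mathcal S\otimes\mathcal B(E)$ and every $n$,*
$$\{s: A_s\cap U_n\cap F(s)\text{ is non-meagre in }F(s)\}\in\mathcal S .$$

*Proof.* By Baire's theorem the assertion holds for $A=S'\times U$ with $S'\in\mathcal S$ and $U$ open. It is preserved by countable unions. It is also preserved by complements. Indeed, by the Baire property, $(U_n\cap F(s))\setminus A_s$ is non-meagre if and only if some $U_m\subset U_n$ meets $F(s)$ and has $A_s\cap U_m\cap F(s)$ meagre. $\square$

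A set is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic set. It is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$.

**Definition 2.2.** The space $(\Omega,\mathcal F,\mathbb P)$ has *property* (S) if the following holds. For all Polish spaces $Y,Y'$, every coanalytic $C\subset Y\times Y'$ and every measurable $\theta:\Omega\to Y$ with $C_\theta\ne\emptyset$ a.s., there is a measurable $\eta:\Omega\to Y'$ with $\eta\in C_\theta$ a.s.

The following consequence of Kondô's theorem is folklore.

**Proposition 2.3.** *The Lebesgue interval has property* (S) *if and only if all $\mathbf\Delta^1_2$ sets of reals are Lebesgue measurable. All complete probability spaces have property* (S) *if and only if all $\mathbf\Sigma^1_2$ sets of reals are Lebesgue measurable.*

*Proof.* By [14, 36.14], $C$ is uniformised by a function $f$ with coanalytic graph. Preimages of Borel sets under $f$ are $\mathbf\Sigma^1_2$. If the $\mathbf\Sigma^1_2$ sets are Lebesgue measurable, they are universally measurable by [14, 17.41], and $\eta=f(\theta)$ works. On the Lebesgue interval, restrict to a conull Borel set on which $\theta$ is Borel and $C_\theta\neq\emptyset$. There the preimages of Borel sets under $f\circ\theta$ are $\mathbf\Delta^1_2$. This proves both sufficiency assertions.

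Conversely, let $A_0\subset[0,1]$ and its complement $A_1$ be the projections of coanalytic sets $C^0,C^1$. Apply (S) to $\{(p,(i,y)):(p,y)\in C^i\}$ and $\theta(p)=p$. The first coordinate of $\eta$ is a.e. the indicator of $A_1$, so $A_1$ is measurable.

Finally, let $A\subset[0,1]$ be the projection of a coanalytic set $C$, with positive outer measure. Equip $\Omega=A$ with the normalised outer measure on its relatively Borel sets, and complete it. Apply (S) with $\theta(p)=p$. The resulting $\eta$ agrees a.s. with the restriction of a Borel map $g$ on $[0,1]$. The coanalytic set $\{p:(p,g(p))\in C\}$ is contained in $A$ and differs from it by a null set. Hence $A$ is measurable. $\square$

## 3. Random preorders and minimal points

**Definition 3.1.** A *random preordered set* is a random set $D$ with non-empty values, together with a preorder $\ll_\omega$ on each $D(\omega)$, such that $\{(\omega,y,x):y\ll_\omega x\}\in\mathcal F\otimes\mathcal B(E^2)$.

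We usually omit $\omega$, and write $x\sim y$ if $x\ll y\ll x$. The *lower section* of $x\in D$ is $L(x)=\{y\in D:y\ll x\}$. A point $x$ is *minimal* if $y\ll x$ implies $y\sim x$, and *least* if $x\ll y$ for all $y\in D$. We denote the set of minimal points by $\operatorname{Min}D(\omega)$.

A preordered set is *inductive* if each non-empty chain in it, of any cardinality, has a lower bound in it. By Zorn's lemma, each of its points is then above a minimal one.

**Example 3.2.** On a closed set, a preorder defined by a family of lower semicontinuous costs has closed lower sections. So does the preorder $y\ll x\iff x-y\in G$ defined by a closed additive semigroup $G\ni0$. These two cases cover the two types of preorder in [15]. The lexicographic order of $\mathbb R^2$ has lower sections which are $G_\delta$ but not closed. Eventual domination of real sequences is an $F_\sigma$ preorder.

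We preorder $L^0(D)$ by $\eta\ll\gamma$ a.s. The next notion is the weak essential minimum of [15], in the case where the decisions and the preorder are measurable for the same $\sigma$-algebra.

**Definition 3.3.** A set $\hat X\subset L^0(D)$ is the *essential minimum* $\operatorname{Essmin}D$ if:

1. every $\gamma\in L^0(D)$ is above some element of $\hat X$;
2. comparable elements of $\hat X$ are equivalent;
3. every selection equivalent to an element of $\hat X$ belongs to $\hat X$.

**Lemma 3.4.** *$\operatorname{Essmin}D$ exists if and only if every selection is above a selection $\hat\gamma$ with $\hat\gamma\in\operatorname{Min}D$ a.s. It then consists of all selections with a.s. minimal values.*

*Proof.* Conditions 1–3 say that $\hat X$ is the set of minimal elements of $L^0(D)$ and that every element is above one of them. A selection with a.s. minimal values is minimal in $L^0(D)$. Conversely, suppose that the random set $\{y\in L(\gamma):y\not\sim\gamma\}$ is non-empty with positive probability. A selection of it, extended by $\gamma$, is strictly below $\gamma$. $\square$

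## 4. Main results

**Theorem 4.1.** *There is an $F_\sigma$ partial order $\ll_*$ on $\mathcal N$ such that, for every complete probability space, the following are equivalent.*

(a) *$\operatorname{Essmin}D$ exists for every a.s. inductive random preordered set $D$ in a Polish space.*

(b) *Every non-empty random closed set $D\subset\mathcal N$ which is a.s. inductive for $\ll_*$ has a selection with a.s. minimal values.*

(c) *Property* (S) *holds.*

**Corollary 4.2.** *Statement* (a) *holds on the Lebesgue interval if and only if all $\mathbf\Delta^1_2$ sets of reals are Lebesgue measurable. It holds on all complete probability spaces if and only if all $\mathbf\Sigma^1_2$ sets of reals are Lebesgue measurable. If ZFC is consistent, both assertions are independent of it.*

The corollary follows from Proposition 2.3. Indeed, the axiom of constructibility gives a non-measurable $\mathbf\Delta^1_2$ set [8, Chapter 25], while Martin's axiom with $2^{\aleph_0}>\aleph_1$ makes all $\mathbf\Sigma^1_2$ sets measurable [16]. The two measurability assertions are not equivalent over ZFC [10].

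The class $F_\sigma$ cannot be replaced by $G_\delta$, by the following theorem of ZFC.

**Theorem 4.3.** *Let $D$ be a random preordered set. Suppose that a.s. every decreasing sequence in $D$ has a lower bound in $D$, and every lower section is non-meagre in its own closure. Then $\operatorname{Essmin}D$ exists. The second assumption holds if each lower section is $G_\delta$ in $E$, or is a convex subset of $E=\mathbb R^d$.*

Theorem 4.1 rests on a deterministic construction.

**Proposition 4.4.** *Let $C\subset\mathcal N\times\mathcal N$ be coanalytic. There are a closed set $T\subset\mathcal N$, a continuous surjection $\pi:T\to\mathcal N$, an $F_\sigma$ partial order on $T$ and an analytic set $Z\subset T\times\mathcal N$ such that, for every $p\in\mathcal N$:*

(i) *if $C_p\ne\emptyset$, then $\pi^{-1}(p)$ is inductive;*

(ii) *if $x$ is minimal in $\pi^{-1}(p)$, then $\emptyset\neq Z_x\subset C_p$.*

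The idea is as follows. A point carries a countable linear order and is improved by prolonging it. A well-order can be prolonged at least until it certifies an element of $C_p$, and when $C_p\neq\emptyset$ the process stops at a countable stage. A Borel definition cannot exclude ill-founded orders, which may be prolonged indefinitely. We therefore allow a second kind of improvement, which discards an ill-founded tail and thereby beats all prolongations of that tail at once.

*Proof.* We construct an order $<$ in which improvement goes upwards, and reverse it at the end.

**Step 1: nodes and segments.** Let $\mathrm{Seq}=(\mathcal N\sqcup\{*\})^{\mathbb N}$, where $*$ is an isolated point. Each $e\in \mathrm{Seq}$ enumerates a countable, possibly empty, subset of $\mathcal N$, the entries $*$ being ignored. Fix a Borel bijection
$$\mathcal N\ni t\longmapsto(e(t),k(t),z(t))\in \mathrm{Seq}\times \mathrm{Seq}\times\mathcal N .$$
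Let $A(t)$ and $K(t)$ be the sets enumerated by $e(t)$ and $k(t)$. We think of them as the ancestors of $t$ and the nodes discarded by $t$. Put $A[t]=A(t)\cup\{t\}$. Write $s\sqsubset t$ for $s\in A(t)$, and $s\sqsubseteq t$ for $s\in A[t]$.

A *segment* is a countable set $W\subset\mathcal N$ on which $\sqsubset$ is a strict linear order and which contains $A(s)$ for each $s\in W$. The segments contained in $W$ are exactly its initial parts, among which we count $\emptyset$ and $W$. If $A(t)$ is a segment, then $t\notin A(t)$ by irreflexivity, and $A[t]$ is a segment with greatest element $t$. We write $\operatorname{wf}\Lambda$ for the largest well-ordered initial part of a linear order $\Lambda$.

**Step 2: admissible segments.** Every coanalytic set is a Borel preimage of the set of well-orders in the space of linear orders on $\mathbb N$ [14, 32.B]. So choose a Borel map $\lambda$ such that $(p,y)\in C$ if and only if $\lambda(p,y)$ is a well-order. The set
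$$Q=\{(p,a): A[a]\text{ is a segment into which some }\lambda(p,y)\text{ order-embeds}\}$$
is analytic. Hence there is a Borel map $\Theta$ into linear orders such that $\Theta(p,a)$ is ill-founded if and only if $(p,a)\in Q$.

Call a segment $W$ *$p$-admissible* if, for each $a\in W$, one of the orders $W$ and $\Theta(p,a)$ is isomorphic to an initial part of the other. Initial parts of $p$-admissible segments are $p$-admissible. Since any two well-orders are comparable, a well-ordered segment $W$ is $p$-admissible if and only if
$$\operatorname{type}W\le\operatorname{type}\operatorname{wf}\Theta(p,a)\quad\text{for all }a\in W\cap Q_p. \tag{4.1}$$

The set of $(p,e)$ such that $e$ enumerates a $p$-admissible segment is analytic. Write it as the projection of a Borel set $B\subset\mathcal N\times \mathrm{Seq}\times\mathcal N$. Call $t$ *$p$-correct* if:

- $(p,e(t),z(t))\in B$, so that $A(t)$ is a $p$-admissible segment;
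- $J(t):=A(t)\cup K(t)$ is a segment, $A(t)\cap K(t)=\emptyset$, and $K(t)$ has no least element (it may be empty).

Let $T_p$ be the set of $t$ such that all members of $A[t]$ are $p$-correct. The set $\{(p,t):t\in T_p\}$ is Borel, because all the remaining quantifiers range over enumerated sets. If $t\in T_p$, then $A[t]\subset T_p$. Since $e$, $k$ and $z$ can be prescribed freely, we have the following extension rule.

> **(E)** Let $W\subset T_p$ be a $p$-admissible segment. Let $K$ be disjoint from $W$, with $W\cup K$ a segment and $K$ without least element. Then some $b\in T_p$ has $A(b)=W$ and $K(b)=K$.

Taking $W=K=\emptyset$ shows that $T_p\ne\emptyset$.

We need two facts about $b\in T_p$. First, $b\notin J(b)$. Indeed $b\notin A(b)$, and if $b$ belonged to $K(b)$ it would be its least element. Second, as $A(b)$ is an initial part of $J(b)$,
$$a\in K(b)\ \Longrightarrow\ A(b)\subset A[a]\subset J(b)\ \text{ and }\ A[a]\setminus A(b)\text{ has no least element.} \tag{4.2}$$

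**Step 3: the order.** For $s,t\in T_p$ define
$$s<t\iff s\sqsubset t,\ \text{ or }\ A[s]\cap K(b)\neq\emptyset\text{ for some }b\in A[t].$$

This relation is irreflexive. We cannot have $s\sqsubset s$. If $a,b\in A[s]$ and $a\in K(b)$, then $a\notin A(b)$, so $b\sqsubseteq a$. This gives $b\in J(b)$, which is impossible.

For transitivity, let $s<t<r$. If $t\sqsubset r$, then $A[t]\subset A(r)$ and $s<r$ follows. Otherwise choose $b'\in A[r]$ and $a'\in A[t]\cap K(b')$. We may assume that $A[s]\cap K(b')=\emptyset$, since otherwise $s<r$. There are two cases.

- Suppose $s\sqsubset t$. Then $s$ and $a'$ are comparable and $a'\notin A[s]$, so $s\sqsubset a'$. Thus $s\in J(b')\setminus K(b')=A(b')\subset A(r)$, and $s<r$.
- Suppose $A[s]$ meets $K(b)$ for some $b\in A[t]$. By (4.2), $A(b)\subset A[s]$, so $A(b)$ misses $K(b')$. In particular $a'\notin A(b)$, whence $b\sqsubseteq a'$ and $b\in J(b')$. If $b$ belonged to $K(b')$, it would be its least element. So $b\in A(b')\subset A[r]$, and $s<r$.

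Put $w(s)=\operatorname{wf}A[s]$. We claim that $s<t$ implies
$$w(s)\subset w(t)\cap A(t) \tag{4.3}$$
together with one of the following alternatives:

- ($\alpha$) $A[s]\cap A[t]$ is ill-founded and $w(s)=w(t)$;
- ($\beta$) $s\le c$ for some $c\in w(t)$.

If the common initial part $A[s]\cap A[t]$ is ill-founded, then $w(s)=w(t)$ and $t\notin w(t)$. This gives ($\alpha$) and (4.3). Suppose now that it is well-ordered. If $s\sqsubset t$, then $w(s)=A[s]$ and we take $c=s$. Otherwise $A[s]$ meets $K(b)$ for some $b\in A[t]$. Then $A(b)\subset A[s]\cap A[t]$ is well-ordered, so $b\in w(t)$, and $w(s)=A(b)$ by (4.2). As $s<b$, we take $c=b$. In both cases (4.3) holds.

**Step 4: if $C_p\neq\emptyset$, every chain of $T_p$ has an upper bound.** Let $\Gamma$ be a non-empty chain. We may assume that it has no greatest element. By (4.3), the well-ordered segments $w(s)$, $s\in\Gamma$, are nested. Each is an initial part of some $A(t)$ with $t\in\Gamma$, hence is $p$-admissible. Their union $W\subset T_p$ is well-ordered by $\sqsubset$ and contains the ancestors of its members.

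We show that $W$ is countable. Suppose not, and take $y\in C_p$. The well-order $\lambda(p,y)$ embeds into $A[a]$ for some $a\in W$, so $a\in Q_p$. Choose $t\in W$ with $a\sqsubset t$ such that $A(t)$ is longer than the countable well-order $\operatorname{wf}\Theta(p,a)$. Then $A(t)$ violates (4.1), although $t\in T_p$.

So $W$ is a segment. It is $p$-admissible, because (4.1) passes to the union of the nested segments $w(s)$.

Suppose first that each $s\in\Gamma$ satisfies ($\beta$) with some $t\in\Gamma$ above it. By (E), choose $b\in T_p$ with $A(b)=W$ and $K(b)=\emptyset$. For each $s\in\Gamma$ there is $c\in W$ with $s\le c\sqsubset b$. Hence $b$ bounds $\Gamma$.

Otherwise there is $s_0\in\Gamma$ such that ($\alpha$) holds for $s_0$ and every $t\in\Gamma$ above $s_0$. Then $W=w(s_0)$, and $K=A[s_0]\setminus W$ has no least element. By (E), choose $b\in T_p$ with $A(b)=W$ and $K(b)=K$. For $t\in\Gamma$ above $s_0$, the ill-founded set $A[s_0]\cap A[t]$ is not contained in $W$. So it meets $K$, and $t<b$. Again $b$ bounds $\Gamma$.

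**Step 5: maximal nodes.** Let $s$ be maximal in $T_p$. If $A[s]$ were ill-founded, then $w(s)\subset A(s)$ would be $p$-admissible. Rule (E) with $W=w(s)$ and $K=A[s]\setminus w(s)$ would then give $b>s$. Hence $A[s]$ is well-ordered.

Moreover $A[s]$ is not $p$-admissible, since otherwise (E) would give $b\sqsupset s$. By (4.1), $A[s]$ meets $Q_p$. Therefore
$$Z_{(p,s)}:=\{y:\lambda(p,y)\text{ order-embeds into }A[s]\}$$
is non-empty. It is contained in $C_p$ because $A[s]$ is well-ordered. The same formula, for all $p$ and all $s\in T_p$, defines an analytic set $Z$.

**Step 6: the topology.** Let $T=\{(p,t):t\in T_p\}$ and $\pi(p,t)=p$. Put $(p',t)\ll(p,s)$ if $p=p'$ and $s\le t$. There are countably many Borel maps $f_i,g_i:T\to\mathcal N\sqcup\{*\}$, read off from the enumerations, such that
$$s<t\iff f_i(p,s)=g_i(p,t)\neq *\ \text{ for some } i .$$
By [14, Section 13], $T$ has a zero-dimensional Polish topology with the same Borel sets for which $\pi$ and all $f_i,g_i$ are continuous. In this topology $\ll$ is $F_\sigma$. By [14, 7.8] we may identify $T$ with a closed subset of $\mathcal N$. Steps 4 and 5 give (i) and (ii). $\square$

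*Proof of Theorem 4.1.* Take a coanalytic subset of $\mathcal N\times\mathcal N\times\mathcal N$ whose sections over the first factor are all the coanalytic subsets of $\mathcal N^2$. Merge its first two factors to obtain a coanalytic set $C\subset\mathcal N\times\mathcal N$. Every Polish space is Borel isomorphic to a Borel subset of $\mathcal N$, so it suffices to test (S) on this one set. Apply Proposition 4.4 to $C$, and extend the order from $T$ to $\mathcal N$ by adding the diagonal. This is $\ll_*$.

(a)$\Rightarrow$(b) follows from Lemma 3.4.

(b)$\Rightarrow$(c). Let $C_\theta\neq\emptyset$ a.s. The random closed set $D=\pi^{-1}(\theta)$ is a.s. inductive, so it has a selection $\xi$ with a.s. minimal values. Write $Z$ as the projection of a Borel set $Z'\subset T\times\mathcal N\times\mathcal N$. By Proposition 4.4(ii), the random set $Z'_\xi$ is a.s. non-empty, and the first coordinate of any of its selections belongs to $C_\theta$ a.s.

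(c)$\Rightarrow$(a). Write the graph of $\ll_\omega$ as $R_{\theta(\omega)}$ with $R$ Borel. Consider the set of $((p,x),y)$ such that
$$(y,x)\in R_p\quad\text{and}\quad\forall z\,\big[(z,y)\in R_p\Rightarrow(y,z)\in R_p\big].$$
It is coanalytic. For $\gamma\in L^0(D)$, its section at $(\theta,\gamma)$ is $L(\gamma)\cap\operatorname{Min}D$, which is a.s. non-empty by Zorn's lemma. Apply (S) and Lemma 3.4. $\square$

*Proof of Theorem 4.3.* By selection, every decreasing sequence in $L^0(D)$ has a lower bound. We use this twice, through the following form of the Brézis–Browder argument.

Let $H_n(\eta)$ be events which a.s. decrease when $\eta\in L^0(D)$ decreases. Then every selection is above a selection $\gamma'$ such that
$$H_n(\eta)=H_n(\gamma')\ \text{ a.s., for all } n \text{ and all }\eta\ll\gamma'. \tag{4.4}$$
To see this, put $\varphi(\eta)=\sum_n2^{-n}\mathbb P(H_n(\eta))$. Starting from the given selection $\eta_1$, choose $\eta_{j+1}\ll\eta_j$ with $\varphi(\eta_{j+1})\le\inf_{\eta\ll\eta_j}\varphi(\eta)+1/j$. Let $\gamma'$ be a lower bound of this sequence. Then $\varphi$ is constant below $\gamma'$, which gives (4.4).

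Fix $\gamma\in L^0(D)$. First take $H_n(\eta)=\{L(\eta)\cap U_n\neq\emptyset\}$. We obtain $\gamma_1\ll\gamma$ such that
$$\operatorname{cl}L(\eta)=F:=\operatorname{cl}L(\gamma_1)\quad\text{a.s., for each }\eta\ll\gamma_1 .$$
From now on, category is relative to $F(\omega)$. By projection and Lemma 2.1, the sets
$$N_n=\{(\omega,y):y\in D(\omega),\ L(y)\cap U_n\cap F(\omega)\text{ is non-meagre}\}$$
belong to $\mathcal F\otimes\mathcal B(E)$. Next take $H_n(\eta)=\{\omega:(\omega,\eta(\omega))\in N_n\}$, and obtain $\gamma_2\ll\gamma_1$ satisfying (4.4). The set $L_0=L(\gamma_2)$ is a.s. dense in $F$, hence non-meagre by assumption.

For each $n$, the measurable set
$$\{(\omega,y):\omega\in H_n(\gamma_2),\ y\in L_0(\omega),\ (\omega,y)\notin N_n\}$$
has a null projection. Otherwise a selection of it, extended by $\gamma_2$, would contradict (4.4). It follows that, almost surely,
$$L_0\setminus L(y)\ \text{ is meagre for every }y\in L_0. \tag{4.5}$$
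Indeed, a non-meagre difference would be comeagre in some non-empty $U_n\cap F$. There $L_0$ would be non-meagre and $L(y)$ meagre.

By (4.5) and the Kuratowski–Ulam theorem [14, 8.41], the set
$$M=\big\{z\in L_0:\ \{y\in L_0:z\not\ll y\}\text{ is meagre}\big\}$$
a.s. differs from $L_0$ by a meagre set, so it is non-empty. It is a random set by Lemma 2.1.

Let $z\in M$ and $x\in L_0$. The sets $L(x)$ and $\{y\in L_0:z\ll y\}$ both differ from $L_0$ by meagre sets, so they share a point $y$. Then $z\ll y\ll x$. Thus $z$ is least in $L_0$, hence minimal in $D$. A selection of $M$ is below $\gamma$, and Lemma 3.4 applies.

Finally, a non-empty $G_\delta$ set is comeagre in its closure, and a non-empty convex subset of $\mathbb R^d$ has non-empty relative interior. $\square$

## 5. Application to solvency sets

Call a random set $G\subset\mathbb R^d$ a *solvency set* if
$$\mathbb R^d_+\subset G,\qquad G+G\subset G,\qquad G\cap(-G)=\{0\}.$$
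It orders positions by $y\ll x\iff x-y\in G$. Unlike [15, Example 3.4], we do not require $G$ to be closed. The next result shows that the obstruction of Section 4 occurs for such translation-invariant orders, even with two assets and a fixed compact set of feasible positions.

**Theorem 5.1.** (i) *Let $G$ be a solvency set, and let $D\subset\mathbb R^d$ be a non-empty random set which is a.s. inductive for the order of $G$. If $G$ and $D$ are a.s. both $G_\delta$, or a.s. both convex, then $\operatorname{Essmin}D$ exists.*

(ii) *There is a deterministic compact set $D_0\subset\mathbb R^2$ with the following property. A complete probability space satisfies* (S) *if and only if $\operatorname{Essmin}D_0$ exists for every solvency set on that space which makes $D_0$ a.s. inductive.*

*Proof.* The lower sections are $D\cap(x-G)$, so (i) follows from Theorem 4.3.

For (ii), let $\Delta\subset\mathbb R$ be a Cantor set which is linearly independent over $\mathbb Q$ [14, 19.2]. Put $D_0=\{(x,-x):x\in\Delta\}$. One implication is contained in Theorem 4.1. For the other, suppose that (S) fails, and let $D\subset\mathcal N$ violate Theorem 4.1(b).

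Transfer $D(\omega)$ and its order to $\Delta$ by a fixed Borel injection of $\mathcal N$. Declare the remaining points of $\Delta$ pairwise incomparable and above all transferred points. This gives an a.s. inductive random partial order on $\Delta$ which has no selection of minimal points.

Let $G_0(\omega)$ consist of $0$ and all finite sums $\sum_i(x_i-y_i)$ with $y_i\ll_\omega x_i$. We may delete terms with $x_i=y_i$. If $y_i=x_j$ with $i\ne j$, transitivity lets us replace these two terms by $x_i-y_j$. So every element of $G_0$ has a *reduced* representation, in which no $x_i$ equals any $y_j$. By linear independence, the sum determines the multisets $\{x_i\}$ and $\{y_i\}$ of a reduced representation. This has three consequences.

First, for $x,y\in\Delta$ we have $x-y\in G_0$ if and only if $y\ll x$.

Second, $G_0\cap(-G_0)=\{0\}$. Indeed, reduced representations of $g\neq0$ and of $-g$ would exchange the two multisets. Each point of their finite union would then be strictly below another, which is impossible.

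Third, the sum map on reduced tuples of points of $\Delta$ is Borel and finite-to-one. By the Lusin–Novikov theorem [14, 18.10], its inverse is covered by countably many partial Borel maps. Hence $G_0$ is a random set.

It follows that
$$G=\{(u,v):u+v>0\}\cup\{(g,-g):g\in G_0\}$$
is a solvency set, and that it induces on $D_0$ the order of $\Delta$. By Lemma 3.4, $\operatorname{Essmin}D_0$ does not exist. $\square$

## 6. Random minimisation without a cost function

In [15, Section 6], a scalar cost is minimised on a random set. Its minimisers are the least points of the induced preorder. We show that least points can be selected without any cost function, continuity or totality. A subset of $D(\omega)$ is *coinitial* if every point of $D(\omega)$ is above one of its members.

**Theorem 6.1.** *The following hold in ZFC for every random preordered set $D$.*

(i) *The set of $\omega$ for which $D(\omega)$ has a least point belongs to $\mathcal F$. Some selection is a.s. least on this set.*

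(ii) *The set of $\omega$ for which $D(\omega)$ has a countable coinitial subset belongs to $\mathcal F$. There are selections $\xi_n$ such that $\{\xi_n(\omega):n\in\mathbb N\}$ is a.s. coinitial on this set.*

(iii) *If a.s. $D$ is inductive and $\operatorname{Min}D$ consists of countably many $\sim$-classes, then $\operatorname{Essmin}D$ exists. This applies to all a.s. inductive total preorders.*

Assertion (ii) is an order analogue of the Castaing representation.

The proof uses forcing, as presented in [8]. By a *model* we mean a countable transitive model of a sufficiently large finite fragment of ZFC. The fragment needed does not depend on the preorder. We denote the universe by $V$ and use two classical facts [8, Chapter 25]:

- $\Sigma^1_1$ and $\Pi^1_1$ statements are absolute between transitive models containing their parameters (Mostowski);
- $\Sigma^1_2$ statements are absolute between a model and its generic extensions (Shoenfield).

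The existence of a least point is a $\Sigma^1_2$ statement. Such statements need not pass from $V$ down to countable models, but this one does.

**Lemma 6.2.** *Let $\ll$ be a Borel preorder on a Borel set $X\subset2^{\mathbb N}$, with a Borel code in a model $N$. If $X$ has a least point, then some least point of $X$ belongs to $N$.*

*Proof.* We use formulas built from the atoms "$z(i)=1$" and "$x(i)=1$" by negation and by conjunction of arbitrary sets of formulas. Satisfaction is absolute. For each ordinal $\alpha$, the formulas of depth at most $\alpha$ form a set. Regard the code as a formula $c(z,x)$, hereditarily countable in $N$, which expresses $z\ll x$. Then $c(z,z)$ expresses $z\in X$.

Work in $N$. Let $P$ be a forcing, $\tau$ a $P$-name for a point of $2^{\mathbb N}$, and $q\in P$. For each subformula $d$ of $c$, define a formula $d^{q,\tau}$ in the variable $z$ alone. Atoms in $z$ are unchanged. The atom "$x(i)=1$" becomes *true* if $q\Vdash\tau(i)=1$, and *false* otherwise. Further,
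$$(\neg d)^{q,\tau}=\bigwedge\{\neg\, d^{r,\tau}:r\le q\},\qquad \Big(\bigwedge_n d_n\Big)^{q,\tau}=\bigwedge_n d_n^{q,\tau}.$$
These are the recursive clauses of the forcing relation. So, if $N'$ is $V$ or a generic extension of $N$, and $z\in 2^{\mathbb N}\cap N'$, induction on $d$ gives
$$z\models d^{q,\tau}\iff q\text{ forces over }N'\text{ that }(z,\tau)\models d. \tag{6.1}$$

The depth of $c^{q,\tau}$ has a bound depending only on $c$. By Separation in $N$, the collection
$$\Psi=\{c^{1,\tau}:\ P\text{ is a forcing and }1\Vdash_P\tau\in X\}$$
is therefore a *set* of $N$, although $P$ and $\tau$ range over a proper class of $N$.

Let $z^*\in V$ be a least point. Being least is $\Pi^1_1$, so $z^*$ remains least in every generic extension of $V$. A filter generic over $V$ is also generic over $N$, so it interprets each of the names $\tau$ above as a point of $X$. By (6.1), $z^*$ satisfies
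$$\chi(z):=c(z,z)\wedge\bigwedge\Psi .$$

Let $P_0\in N$ be a forcing which makes $\chi$ hereditarily countable. In each $P_0$-generic extension of $N$, the formula $\chi$ codes a Borel set. This set is non-empty in $V$, hence non-empty in the extension. Thus $N$ contains a $P_0$-name $\sigma$ which is forced to satisfy $\chi$.

Take $H_1\times H_2$ generic for $P_0\times P_0$ over $N$, and put $z_i=\sigma[H_i]$. Any $x\in X\cap N[H_1]$ is $\tau[H_1]$ for some name $\tau$ forced to lie in $X$. Now $z_2\models c^{1,\tau}$, and $H_1$ is generic over $N[H_2]$. So (6.1) gives $z_2\ll x$. Exchanging the two filters and taking $\tau=\sigma$ gives $z_1\ll z_2$. By transitivity, $z_1\ll x$.

Hence $N[H_1]$ satisfies "$X$ has a least point". By Shoenfield's theorem, so does $N$. A witness in $N$ is least in $V$ by $\Pi^1_1$ absoluteness. $\square$

*Proof of Theorem 6.1.* (i) After a Borel embedding we may assume that $E=2^{\mathbb N}$. Write the graph of $\ll_\omega$ as $R_{\theta(\omega)}$ with $R$ Borel, and let $\mu$ be the law of $\theta$. By reflection and the Löwenheim–Skolem theorem, there is a model $M$ containing codes for $R$ and $\mu$. We take its fragment of ZFC large enough that Lemma 6.2 applies to its generic extensions.

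Almost every $p$ avoids the countably many $\mu$-null Borel sets coded in $M$. For such $p$, the model $M[p]$ is a generic extension of $M$ by the measure algebra, and every point of $2^{\mathbb N}\cap M[p]$ equals $f(p)$ for some Borel function $f$ coded in $M$ (see [18, 9]). List these functions as $(f_n)$.

The model $M[p]$ contains a code for $R_p$. So Lemma 6.2 shows that, for almost every $\omega$, if $D(\omega)$ has a least point then some $f_n(\theta(\omega))$ is one. The sets
$$\Omega_n=\{\omega: f_n(\theta(\omega))\text{ is a least point of }D(\omega)\}$$
belong to $\mathcal F$ by projection. Their union agrees with the set in (i) up to a null set. Choose $f_n(\theta(\omega))$ for the first $n$ with $\omega\in\Omega_n$, and use any selection of $D$ outside $\bigcup_n\Omega_n$.

(ii) Preorder the random set $D^{\mathbb N}\subset E^{\mathbb N}$ by
$$(z_n)\ll(x_m)\iff\forall m\ \exists n\ \ z_n\ll x_m .$$
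Its least points are exactly the coinitial sequences. Apply (i).

(iii) By Zorn's lemma, a set of representatives of the minimal classes is coinitial. So (ii) gives selections $(\xi_n)$ which are a.s. coinitial, and a.s. every minimal point is equivalent to some $\xi_n(\omega)$. The sets $\{\xi_n\in\operatorname{Min}D\}$ belong to $\mathcal F$ by projection. Given $\gamma\in L^0(D)$, choose in each state the first $\xi_n$ which is minimal and below $\gamma$. Lemma 3.4 completes the proof. $\square$

## References

[1] Brézis H. and Browder F. E. A general principle on ordered sets in nonlinear functional analysis. *Advances in Mathematics*, 21 (1976), 355–364.

[2] Brown L. D. and Purves R. Measurable selections of extrema. *Annals of Statistics*, 1 (1973), 902–912.

[3] Castaing C. and Valadier M. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer, 1977.

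[4] Friedman H. Higher set theory and mathematical practice. *Annals of Mathematical Logic*, 2 (1971), 325–357.

[5] Harrington L., Marker D. and Shelah S. Borel orderings. *Transactions of the American Mathematical Society*, 310 (1988), 293–302.

[6] Hjorth G. An absoluteness principle for Borel sets. *Journal of Symbolic Logic*, 63 (1998), 663–693.

[7] Jackson S. and Mauldin R. D. Borel measurable selections of Paretian utility functions. *Journal of Mathematical Economics*, 23 (1994), 361–378.

[8] Jech T. *Set Theory*. Third edition, Springer, 2003.

[9] Bartoszyński T. and Judah H. *Set Theory: On the Structure of the Real Line*. A K Peters, 1995.

[10] Judah (Ihoda) H. and Shelah S. $\Delta^1_2$-sets of reals. *Annals of Pure and Applied Logic*, 42 (1989), 207–223.

[11] Kabanov Y. and Lépinette E. Essential supremum and essential maximum with respect to random preference relations. *Journal of Mathematical Economics*, 49 (2013), 488–495.

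[12] Kabanov Y. and Lépinette E. On supremal and maximal sets with respect to random partial orders. In *Set Optimization and Applications*, Springer, 2015, 275–291.

[13] Kanovei V. On countable cofinality of definable chains in Borel partial orders. arXiv:1312.2064.

[14] Kechris A. S. *Classical Descriptive Set Theory*. Springer, 1995.

[15] Lépinette E. Random optimization on random sets. *Mathematical Methods of Operations Research*, 91 (2020). Numbering follows hal-01779181v2.

[16] Martin D. A. and Solovay R. M. Internal Cohen extensions. *Annals of Mathematical Logic*, 2 (1970), 143–178.

[17] Mauldin R. D. Measurable representations of preference orders. *Transactions of the American Mathematical Society*, 275 (1983), 761–769.

[18] Solovay R. M. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics*, 92 (1970), 1–56.

[19] Stern J. On Lusin's restricted continuum problem. *Annals of Mathematics*, 120 (1984), 7–37.
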